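# A Count Sketch Maximal Weighted Residual Kaczmarz Method with Oblique Projection and Balanced Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

The known convergence rate of the count sketch maximal weighted residual Kaczmarz method with oblique projection (CS-MWRKO) for a consistent $m\times n$ system is governed by $\kappa^2=\|A\|_F^2/\sigma_{\min}^2(A)$. We keep the iteration and the random hashing, but draw the signs of the sketch by a self-balancing walk in one randomly ordered pass over the rows. For fixed distortion and failure probability, we prove that with $d=O(n^2)$ sketch rows every squared singular value in $\kappa^2$ is capped at a level of order $d\max_i\|a_i\|_2^2\log m$. This holds for every $A$. If the leverage scores are below a small multiple of $1/\log n$, then $d=O(n\log n)$ suffices, at the loss of a constant factor in the rate. With $O(\log n)$ nonzeros per sketch column on average, the error of any consistent system is halved in $O(n+\kappa^2n^2\log m/m)$ iterations. Dependence of the sketch on $A$ is necessary for such a gain: on a family of tall Gaussian matrices, the new method needs $O(n)$ iterations, while every sketch that is independent of $A$ and has at most $m$ rows needs $\Omega(m/(n\log^3n))$ from a suitable starting point.

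**Keywords:** Count Sketch, Oblique Projection, Kaczmarz Method, Self-Balancing Walk, Linear System

## 1. Introduction

This paper concerns the consistent linear system

$$Ax=b,\tag{1.1}$$

with a nonzero matrix $A\in\mathbb R^{m\times n}$ and $m\ge n\ge2$. Strohmer and Vershynin [1] showed that a step of the randomized Kaczmarz method reduces the expected squared error by the factor $1-1/\kappa^2$, where $\kappa^2=\|A\|_F^2/\sigma_{\min}^2(A)$. The maximal weighted residual Kaczmarz (MWRK) method [2] [3] attains this factor deterministically. Wang, Li, Bao and Liu [4] added an oblique projection (MWRKO), which helps when the rows are nearly parallel; see also [5].

To shorten the search for the largest residual, Zhang and Li [6] first compressed (1.1) by a count sketch $S\in\mathbb R^{d\times m}$. Zhang, Li and Zhang [7] did the same for MWRKO. For $d=(n^2+n)/(\delta\varepsilon^2)$, their Theorem 2.5 gives, with probability $1-\delta$, the factor

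$$1-(1-\varepsilon)^2\frac{\sigma_{\min}^2(A)}{\Delta\gamma}.\tag{1.2}$$

Here $\Delta\le1$ is the largest squared sine between two sketched rows, and $\gamma$ is $\|SA\|_F^2\approx\|A\|_F^2$ with one or two rows left out. The proof uses the fact that $S$ is a subspace embedding [8] [9] [10]. Smaller embeddings are available for incoherent matrices [11] or with more nonzeros per column [12], but an embedding preserves $\kappa$ up to its distortion. Rebrova and Needell [13] obtained a gain of order $\log d$ from a fresh Gaussian sketch at each step.

Larger gains have come from operations of a different kind. These include block projections [14], preconditioning with a factorized sketch [15] [16], and repeated orthogonalization of pairs of rows [17].

We show that the count sketch can itself improve the conditioning. A solution of (1.1) solves $SAx=Sb$ whatever the signs in $S$ are, so we choose them by the self-balancing walk of Alweiss, Liu and Sawhney [18]. For a level $\mu$ determined by the parameters of the sketch, put

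$$\varphi(x)=\frac\mu2\left(1-e^{-2x/\mu}\right),\qquad 
\kappa_\mu^2=\frac{\sum_{l=1}^n\varphi(\sigma_l^2(A))}{\varphi(\sigma_{\min}^2(A))}.\tag{1.3}$$

For $d$ of the same order as in [7], we prove that $(SA)^{\mathrm T}SA$ approximates $\varphi(A^{\mathrm T}A)$ with relative error $\varepsilon$. Small singular values survive, large ones are capped, and $\kappa_\mu^2\le\kappa^2$ replaces $\kappa^2$ in the rate. We also prove that, on a family of Gaussian matrices, no sketch independent of $A$ gains more than a factor of order $\log d$ over $\kappa^2$. This limitation applies in particular to the method of [7].

The sign rule and its subgaussian upper bound are due to [18]. Our treatment of exceptionally large inner products follows Dwivedi and Mackey [19]. An upper covariance bound of capped form is also known for the Gram–Schmidt walk [20]. The new ingredient is a matching lower bound in every direction for the whole hashed sketch, together with its consequence for the Kaczmarz rate.

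Section 2 presents the method and its convergence analysis. Section 3 contains lower bounds and an example, and Section 4 concludes.

We use the following notation. The rows of $A$ are $a_i^{\mathrm T}$, its singular values are $\sigma_1(A)\ge\dots\ge\sigma_n(A)$, and $\sigma_{\min}(A)$ is the smallest nonzero one. The range and null space are $\mathbb R(\cdot)$ and $\mathbb N(\cdot)$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\preceq$ for the semidefinite order. We set

$$G=A^{\mathrm T}A,\qquad G_R=\sum_{i\in R}a_ia_i^{\mathrm T},\qquad\theta=\max_i\|a_i\|,\qquad \ell=\max_i a_i^{\mathrm T}G^\dagger a_i .$$

Thus $\ell\le1$ is the largest leverage score. Given $x^0$, the vector $\tilde x$ is the solution of (1.1) with $x^0-\tilde x\in\mathbb R(A^{\mathrm T})$. The letter $K$ denotes a sufficiently large absolute constant.

## 2. The Balanced Count Sketch Maximal Weighted Residual Kaczmarz Method with Oblique Projection

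The method, abbreviated BCS-MWRKO, is given in **Algorithm 1**.

**Algorithm 1.** The BCS-MWRKO method

1. Input $A$, $b$, $x^0$, an integer $d\ge2$ and a number $c>0$.
2. For each $i\in[m]$, independently draw a uniform $h(i)\in[d]$ and a uniform stamp $t_i\in[0,1]$. The $j$th bucket is $\mathcal B_j=\{i:h(i)=j\}$.
3. For each $j$, set $\tilde a_j=0$ and $\tilde b_j=0$. Visit the indices $i\in\mathcal B_j$ in decreasing order of $t_i$ and do the following.
   - Compute $y_i=\langle\tilde a_j,a_i\rangle/c$.
   - If $|y_i|\le1$, draw $s_i\in\{-1,1\}$ with mean $-y_i$. Otherwise set $s_i=-y_i$; this is called an *overflow*.
   - Add $s_ia_i$ to $\tilde a_j$ and $s_ib_i$ to $\tilde b_j$.
4. Let $\tilde A$ have rows $\tilde a_j^{\mathrm T}$. For $k=0,1,\dots$, while $\tilde r^k=\tilde b-\tilde Ax^k\ne0$, perform steps 5–7.
5. Choose $i_{k+1}$ maximizing $|\tilde r_j^k|/\|\tilde a_j\|$ over the nonzero rows.
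6. Set $w^0=\tilde a_{i_1}$, and for $k\ge1$ set $w^k=\tilde a_{i_{k+1}}-\dfrac{\langle\tilde a_{i_k},\tilde a_{i_{k+1}}\rangle}{\|\tilde a_{i_k}\|^2}\tilde a_{i_k}$.
7. Set $x^{k+1}=x^k+\tilde r^k_{i_{k+1}}w^k/\|w^k\|^2$.

We have $\tilde A=SA$ and $\tilde b=Sb$, where the only nonzero entry in column $i$ of $S$ is $S_{h(i),i}=s_i$. If there is no overflow, all these entries are $\pm1$. The stamps only specify a random permutation, so the sketch costs $O(\operatorname{nnz}(A)+m+dn)$ operations. The limit $c=\infty$ is exactly the CS-MWRKO method.

Throughout this section, $0<\delta<1$ and

$$c\ge5\theta^2\log(8m/\delta),\qquad \mu=cd,\qquad\omega=\theta^2/c\le\tfrac1{10},\qquad M=\varphi(G).\tag{2.1}$$

The function $\varphi$ is increasing and concave, and

$$\tfrac13\min\{x,\mu\}\le\varphi(x)\le\min\{x,\mu\}\qquad(x\ge0).\tag{2.2}$$

Since $\varphi(x)/x$ decreases and $1-e^{-x}\ge x/(1+x)$, every integer $0\le q\le n$ satisfies

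$$\kappa_\mu^2\le q\left(1+\frac{\mu}{2\sigma_{\min}^2(A)}\right)+\sum_{l>q}\frac{\sigma_l^2(A)}{\sigma_{\min}^2(A)}.\tag{2.3}$$

The analysis rests on several lemmas. The first is the deterministic estimate behind [4] and [7]. Put $\Delta_0=1$ and $\Delta_k=\sin^2\angle(\tilde a_{i_k},\tilde a_{i_{k+1}})$ for $k\ge1$. Let $\gamma_k$ be the sum of $\|\tilde a_j\|^2$ over $j\notin\{i_k,i_{k-1}\}$, ignoring undefined indices. The effect of the oblique step is recorded by

$$\tau_k=\Delta_k\gamma_k/\|\tilde A\|_F^2\le1.$$

**Lemma 2.1.** For any matrix $S$, steps 4–7 applied to $SAx=Sb$ satisfy

$$\|x^{k+1}-\tilde x\|^2=\|x^k-\tilde x\|^2-\|x^{k+1}-x^k\|^2.\tag{2.4}$$

If $\mathbb N(\tilde A)=\mathbb N(A)$, then

$$\|x^{k+1}-\tilde x\|^2\le\left(1-\frac{\sigma_{\min}^2(\tilde A)}{\tau_k\|\tilde A\|_F^2}\right)\|x^k-\tilde x\|^2 .$$

**Proof.** Put $e^k=x^k-\tilde x$, and assume inductively that $e^k\perp\tilde a_{i_k}$ if $k\ge1$. Then $\langle w^k,e^k\rangle=-\tilde r^k_{i_{k+1}}\ne0$, so $e^{k+1}$ is the orthogonal projection of $e^k$ onto $(w^k)^\perp$. This gives (2.4). It also shows that $e^{k+1}$ is orthogonal to $\tilde a_{i_{k+1}}$ and, if $k\ge1$, to $\tilde a_{i_k}$. By the selection rule,

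$$\|x^{k+1}-x^k\|^2=\frac{|\tilde r^k_{i_{k+1}}|^2}{\Delta_k\|\tilde a_{i_{k+1}}\|^2}\ge\frac{\|\tilde Ae^k\|^2}{\Delta_k\gamma_k}.$$

Finally, $e^k\in\mathbb R(A^{\mathrm T})$, which equals $\mathbb R(\tilde A^{\mathrm T})$ when the null spaces agree. ∎

**Lemma 2.2.** ([21], Theorem 1.1 and Corollary 3.3)

(a) Let $X_i$ be independent positive semidefinite matrices of order at most $n$, with $\|X_i\|\le\rho$ and $\lambda_{\min}(\sum\mathbb EX_i)=\lambda$. Then $\Pr\{\lambda_{\min}(\sum X_i)\le\lambda/2\}\le ne^{-\lambda/(8\rho)}$.

(b) For a fixed symmetric $H$ and a bounded random symmetric $X$, we have $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$.

Call a real random variable $X$ *$\nu$-subgaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2\nu/2}$ for all real $\lambda$. Then $\mathbb EX^2\le\nu$, $\Pr\{|X|>t\}\le2e^{-t^2/(2\nu)}$, and $\mathbb EX^4\le16\nu^2$. By Minkowski's inequality, a vector $u$ whose $l$th coordinate is $\nu_l$-subgaussian satisfies

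$$(\mathbb E\|u\|^4)^{1/2}\le4\sum_l\nu_l.\tag{2.5}$$

The recursion in the next lemma, and part (b), come from [18] [19].

**Lemma 2.3.** Run the sign rule of step 3 on a fixed list of rows, relabeled $a_1,\dots,a_{m'}$ in order of visit, and let $\tilde a$ be the output. Put

$$Q_i=I-a_ia_i^{\mathrm T}/c,\qquad z_i=Q_{m'}\cdots Q_{i+1}a_i,\qquad C=\sum_iz_iz_i^{\mathrm T}.$$

The following hold for all fixed vectors $v$ and $\beta$.

(a) $(1-\omega)C\preceq\mathbb E\tilde a\tilde a^{\mathrm T}\preceq C$, and $(2-\omega)v^{\mathrm T}Cv\le c\,(\|v\|^2-\|Q_1\cdots Q_{m'}v\|^2)$.

(b) $\langle\tilde a,v\rangle$ is $c\|v\|^2$-subgaussian, and each $y_i$ is $\omega$-subgaussian.

(c) $\sum_i\beta_is_i$ is $2\|\beta\|^2$-subgaussian.

**Proof.** Let $\eta_i=s_i+y_i$. Given the past, $\eta_i$ has mean zero, has variance $\max\{1-y_i^2,0\}$, and lies in an interval of length 2. By Hoeffding's lemma, $\sum\beta_i\eta_i$ is $\|\beta\|^2$-subgaussian for every fixed $\beta$.

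Step $i$ maps the partial sum $u$ to $Q_iu+\eta_ia_i$. Hence $\tilde a=\sum\eta_iz_i$. Also,

$$\|u\|^2-\|Q_iu\|^2\ge(2-\omega)\langle a_i,u\rangle^2/c\qquad\text{for all }u.$$

Taking $u=Q_{i+1}\cdots Q_{m'}v$ and summing over $i$ proves the second assertion of (a). In particular $C\preceq cI$, which gives the first assertion of (b). Applying it to the first $i-1$ rows with $v=a_i/c$ gives the second. Consequently $1-\omega\le\mathbb E\eta_i^2\le1$. The $\eta_i$ are uncorrelated, so the rest of (a) follows.

For (c), write $\eta=(I+L)s$, where $L$ is strictly lower triangular with $L_{ii'}=\langle a_i,a_{i'}\rangle/c$ for $i'<i$. For every $x$,

$$x^{\mathrm T}(I+L)x=\|x\|^2+\frac1{2c}\Big(\Big\|\sum_ix_ia_i\Big\|^2-\sum_ix_i^2\|a_i\|^2\Big)\ge\Big(1-\frac\omega2\Big)\|x\|^2 .$$

Thus $\|(I+L)^{-1}\|^2\le2$, and (c) follows from $\beta^{\mathrm T}s=\beta^{\mathrm T}(I+L)^{-1}\eta$. ∎

Since $s_i^2=\max\{1,y_i^2\}$, part (b) and (2.1) give

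$$1\le\mathbb Es_i^2\le1+\omega,\qquad\Pr\{\text{some overflow occurs}\}\le2me^{-1/(2\omega)}\le\delta/4.\tag{2.6}$$

The random order allows us to determine the covariance in every direction. We compare trajectories that differ in one index; related comparisons are used for random reshuffling, for example in [22].

**Lemma 2.4.** Let $R\subseteq[m]$ and $0<p\le1$. Form a bucket by including each $i\in R$ independently with probability $p$, with independent uniform stamps. Its output $\tilde a$ satisfies

$$(1-5\omega)\,\frac c2\left(I-e^{-2pG_R/c}\right)\preceq\mathbb E\tilde a\tilde a^{\mathrm T}\preceq(1+5\omega)\,\frac c2\left(I-e^{-2pG_R/c}\right).$$

**Proof.** Fix $v$, and let $\xi_i$ be the inclusion indicators. Define $v(t)$ by applying to $v$ the matrices $Q_i$ with $\xi_i=1$ and $t_i\le t$, in increasing order of $t_i$. Define $v_i(t)$ in the same way with index $i$ omitted. The process $v_i(\cdot)$ is independent of $(\xi_i,t_i)$.

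With $C$ as in Lemma 2.3, we have $v^{\mathrm T}Cv=\sum_i\xi_i\langle a_i,v_i(t_i)\rangle^2$. Therefore

$$\mathbb Ev^{\mathrm T}Cv=cD,\qquad D=\sum_{i\in R}D_i,\qquad D_i=\frac pc\int_0^1\mathbb E\langle a_i,v_i(t)\rangle^2\,dt.$$

Let $B$ have rows $\sqrt{p/c}\,a_i^{\mathrm T}$ for $i\in R$. Define

$$\bar v(t)=\mathbb Ev(t),\qquad f_i(t)=\sqrt{p/c}\;\mathbb E\langle a_i,v_i(t)\rangle,\qquad g(t)=B\bar v(t),\qquad g^0(t)=Be^{-tB^{\mathrm T}B}v.$$

Norms and inner products of $f,g,g^0$ are taken in $L^2([0,1];\mathbb R^R)$. Jensen's inequality and direct integration give

$$\|f\|^2\le D,\qquad\|g^0\|^2=D_0:=\tfrac12v^{\mathrm T}\big(I-e^{-2B^{\mathrm T}B}\big)v.$$

All the $Q_i$ are contractions, so $\|v(t)-v_i(t)\|\le\|a_i\|\,|\langle a_i,v_i(t_i)\rangle|/c$. Hence $|g_i(t)-f_i(t)|\le\omega\sqrt{D_i}$, and

$$\|g-f\|\le\omega\sqrt D.\tag{2.7}$$

Taking expectations in

$$v(t)=v-\frac1c\sum_{i:\,t_i\le t}\xi_i\langle a_i,v_i(t_i)\rangle a_i$$

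gives $\bar v'=-B^{\mathrm T}f=-B^{\mathrm T}B\bar v+B^{\mathrm T}(g-f)$. By variation of constants,

$$g(t)-g^0(t)=\int_0^tBB^{\mathrm T}e^{-(t-s)BB^{\mathrm T}}(g-f)(s)\,ds.$$

In an eigenbasis of $BB^{\mathrm T}$, this is a convolution with kernels $\lambda e^{-\lambda t}$, $\lambda\ge0$, each of $L^1$ norm at most 1. Young's inequality and (2.7) yield

$$\|g-g^0\|\le\omega\sqrt D.\tag{2.8}$$

It follows that $\sqrt{D_0}\le(1+2\omega)\sqrt D$.

In the other direction, Lemma 2.3(a), Jensen's inequality and (2.8) give

$$(2-\omega)D\le\|v\|^2-\|\bar v(1)\|^2=2\langle f,g\rangle\le2\sqrt D\big(\sqrt{D_0}+\omega\sqrt D\big).$$

Thus $(1-3\omega/2)\sqrt D\le\sqrt{D_0}$. By Lemma 2.3(a),

$$\frac{1-\omega}{(1+2\omega)^2}\,cD_0\le\mathbb E\langle\tilde a,v\rangle^2\le\frac{cD_0}{(1-3\omega/2)^2}.$$

For $\omega\le1/10$, this implies the claim. ∎

Taking $R=[m]$ and $p=1/d$, and summing over the buckets, we obtain

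$$(1-5\omega)M\preceq\mathbb E\tilde A^{\mathrm T}\tilde A\preceq(1+5\omega)M.\tag{2.9}$$

We next control the fluctuations. All rows of $A$ and $\tilde A$ lie in $\mathbb R(A^{\mathrm T})$. In the next three lemmas we work on that space, so that $G$ and $M$ are invertible and of order at most $n$.

Let $P$ be the spectral projector of $G$ for the eigenvalues greater than $\mu$, and put $a_i'=(I-P)a_i$. For a fixed matrix $N$ and $J\subseteq[m]$, define

$$\nu=\operatorname{tr}(NMN^{\mathrm T}),\qquad u_J=\sum_{i\in J}s_iNa_i',\qquad\Lambda_J=\sum_{i\in J}\|Na_i'\|^2 .$$

Then $N\tilde a_j=NP\tilde a_j+u_{\mathcal B_j}$. By (2.2), $cP\preceq3M/d$ and $G(I-P)\preceq3M$. Write $\mathbb E_s$ for expectation over the signs, with buckets and stamps fixed. For $J\subseteq\mathcal B_j$ chosen independently of the signs, Lemma 2.3 and (2.5) give

$$(\mathbb E_s\|NP\tilde a_j\|^4)^{1/2}\le\frac{12\nu}d,\qquad(\mathbb E_s\|u_J\|^4)^{1/2}\le8\Lambda_J,\qquad\Lambda_{[m]}\le3\nu.\tag{2.10}$$

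**Lemma 2.5.** Let

$$F=N\Big(\tilde A^{\mathrm T}\tilde A-\sum_{i=1}^ms_i^2a_i'a_i'^{\mathrm T}\Big)N^{\mathrm T}.$$

Both $\mathbb E\|F-\mathbb EF\|_F^2$ and $\operatorname{Var}(\operatorname{tr}F)$ are at most $K_1\nu^2/d$, where $K_1=2\cdot94^2$.

**Proof.** Write $F=\sum_jF_j$ according to the buckets. With $\mathcal B=\mathcal B_j$ and $u=NP\tilde a_j$,

$$F_j=uu^{\mathrm T}+uu_{\mathcal B}^{\mathrm T}+u_{\mathcal B}u^{\mathrm T}+Y,\qquad Y=\sum_{i,i'\in\mathcal B,\ i\ne i'}s_is_{i'}(Na_i')(Na_{i'}')^{\mathrm T}.$$

By (2.10) and the Cauchy–Schwarz inequality,

$$\mathbb E\|u\|^2\|u_{\mathcal B}\|^2\le\frac{96\nu}d\,\mathbb E\Lambda_{\mathcal B}\le\frac{288\nu^2}{d^2}.$$

Let $J$ be a uniformly random subset of $\mathcal B$, independent of the signs. The usual decoupling identity reads $Y=4\,\mathbb E_J[u_Ju_{\mathcal B\setminus J}^{\mathrm T}]$. For $i\ne i'$, the event $\{i\in J,\ i'\in\mathcal B\setminus J\}$ has probability $1/(4d^2)$. Hence

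$$\mathbb E\|Y\|_*^2\le16\cdot64\;\mathbb E[\Lambda_J\Lambda_{\mathcal B\setminus J}]\le1024\cdot\frac{9\nu^2}{4d^2}=\Big(\frac{48\nu}d\Big)^2 .$$

Adding the four terms gives

$$(\mathbb E\|F_j\|_*^2)^{1/2}\le(12+17+17+48)\frac\nu d=\frac{94\nu}d.\tag{2.11}$$

It remains to account for the dependence between buckets. Let $\Phi_j$ be either $F_j$ or $\operatorname{tr}F_j$, measured by the Frobenius norm or the absolute value, respectively. Given $h$, the $\Phi_j$ are independent, and $\mathbb E[\Phi_j\mid h]=\bar\Phi(\mathcal B_j)$ for a single function $\bar\Phi$. With $p=1/d$, expand $\bar\Phi=\sum_J\hat\Phi_J\chi_J$ in the standard orthonormal basis

$$\chi_J(\mathcal B)=\prod_{i\in J}\frac{\mathbf 1\{i\in\mathcal B\}-p}{\sqrt{p(1-p)}}.$$

By independence of the $h(i)$, the expectation $\mathbb E\chi_J(\mathcal B_1)\chi_{J'}(\mathcal B_2)$ equals $(-1/(d-1))^{|J|}$ if $J=J'$, and zero otherwise. Consequently

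$$\mathbb E\langle\Phi_1-\mathbb E\Phi_1,\Phi_2-\mathbb E\Phi_2\rangle=\sum_{J\ne\emptyset}\Big(\frac{-1}{d-1}\Big)^{|J|}|\hat\Phi_J|^2\le\frac{\mathbb E|\Phi_1|^2}{d-1}.$$

The variance of $\sum_j\Phi_j$ is therefore at most $2d\,\mathbb E|\Phi_1|^2$. Since $|\Phi_1|\le\|F_1\|_*$, the lemma follows from (2.11). ∎

The next lemma extends the second-moment embedding theorem of [9] [10] to balanced signs.

**Lemma 2.6.** Let $0<\varepsilon<1$, $c\ge16\theta^2/\varepsilon$ and $d\ge Kn^2/(\delta\varepsilon^2)$. With probability at least $1-\delta$, there is no overflow and

$$(1-\varepsilon)M\preceq\tilde A^{\mathrm T}\tilde A\preceq(1+\varepsilon)M.$$

**Proof.** Take $N=M^{-1/2}$, so that $\nu\le n$. Put $Z=N\tilde A^{\mathrm T}\tilde AN$ and $H=\sum_iNa_i'a_i'^{\mathrm T}N\preceq3I$. By (2.9) and (2.6),

$$\|\mathbb EZ-I\|\le5\omega,\qquad\|\mathbb EZ-\mathbb EF-H\|\le3\omega.$$

If there is no overflow, then $Z=F+H$, and so

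$$\|Z-I\|\le\|F-\mathbb EF\|_F+8\omega\le\|F-\mathbb EF\|_F+\varepsilon/2.$$

By Lemma 2.5, the first term exceeds $\varepsilon/2$ with probability at most $4K_1n^2/(d\varepsilon^2)\le\delta/2$. Adding the overflow probability (2.6) completes the proof. ∎

**Lemma 2.7.** Let $d\ge K\max\{n\log(4n/\delta),1/\delta\}$ and $\ell\le1/(K\log(4n/\delta))$. With probability at least $1-\delta$, there is no overflow and

$$\tilde A^{\mathrm T}\tilde A\succeq M/80,\qquad\|\tilde A\|_F^2\le2\operatorname{tr}M.$$

**Proof.** We exclude four events, each of probability at most $\delta/4$. The first is an overflow.

*Frobenius norm.* Take $N=I$. Without overflow, $\|\tilde A\|_F^2$ equals $\operatorname{tr}F+\sum_i\|a_i'\|^2$. By (2.6) and (2.9), the latter variable has mean at most $\frac32\operatorname{tr}M$. By Lemma 2.5, it exceeds $2\operatorname{tr}M$ with probability at most $4K_1/d\le\delta/4$.

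*Conditional means.* Reveal the first $d'=\lceil d/2\rceil$ buckets one at a time, with their stamps and signs. Write $\mathbb E_{j-1}$ for expectation given the first $j-1$ of them. Under this conditioning, $\mathcal B_j$ contains each index of $R_j=\{i:h(i)\ge j\}$ independently with probability

$$p_j=\frac1{d-j+1}\in\Big[\frac1d,\frac2d\Big].$$

Define $X_j=M^{-1/2}\tilde a_j\tilde a_j^{\mathrm T}M^{-1/2}$ and

$$X=\sum_{j\le d'}X_j,\qquad U=\sum_{j\le d'}\mathbb E_{j-1}X_j,\qquad V=\sum_{j\le d'}\mathbb E_{j-1}X_j^2 .$$

Each index belongs to $R_{d'}$ independently with the same probability, which is at least $1/2$. Apply Lemma 2.2(a) to the matrices $\mathbf 1\{i\in R_{d'}\}G^{-1/2}a_ia_i^{\mathrm T}G^{-1/2}$. Outside an event of probability $ne^{-1/(16\ell)}\le\delta/4$, we get $G_{R_j}\succeq G_{R_{d'}}\succeq G/4$ for all $j\le d'$.

The function $\psi(x)=x/(1+x)$ is operator monotone on $[0,\infty)$, and $1-e^{-2x}\ge\psi(x)$. Whenever $G_{R_j}\succeq G/4$, Lemma 2.4 and (2.2) therefore give

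$$\mathbb E_{j-1}\tilde a_j\tilde a_j^{\mathrm T}\succeq\frac c4\,\psi\Big(\frac{p_jG_{R_j}}c\Big)\succeq\frac c4\,\psi\Big(\frac G{4\mu}\Big)\succeq\frac M{20d}.$$

Thus $U\succeq I/40$ outside the excluded event.

*Conditional second moments.* Fix a unit vector $x$. Let $\Lambda$ and $\Lambda^x$ denote $\Lambda_{\mathcal B_j}$ for $N=M^{-1/2}$ and $N=x^{\mathrm T}M^{-1/2}$, respectively. We have $\|M^{-1/2}a_i'\|^2\le3\ell$. The conditional independence of the inclusions gives

$$\mathbb E_{j-1}\Lambda\le\frac{6n}d,\qquad\mathbb E_{j-1}\Lambda^x\le\frac6d,\qquad\operatorname{Cov}_{j-1}(\Lambda,\Lambda^x)\le\frac{18\ell}d.$$

By (2.10), $(\mathbb E_s\|N\tilde a_j\|^4)^{1/2}\le24\nu/d+16\Lambda_{\mathcal B_j}$ for either choice of $N$. The Cauchy–Schwarz inequality yields

$$x^{\mathrm T}(\mathbb E_{j-1}X_j^2)x\le\mathbb E_{j-1}\Big[\Big(\frac{24n}d+16\Lambda\Big)\Big(\frac{24}d+16\Lambda^x\Big)\Big]\le\frac\beta d,\qquad\beta:=120^2\Big(\frac nd+\ell\Big).$$

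Hence $V\preceq\beta I$ always.

*Lower tail.* Let $\lambda>0$. From $\log y\le y-1$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain

$$\log\mathbb E_{j-1}e^{-\lambda X_j}\preceq-\lambda\mathbb E_{j-1}X_j+\tfrac12\lambda^2\mathbb E_{j-1}X_j^2 .$$

Apply Lemma 2.2(b) conditionally for $j=d',\dots,1$, and use the monotonicity of the trace exponential. This gives

$$\mathbb E\operatorname{tr}\exp\big(-\lambda X+\lambda U-\tfrac12\lambda^2V\big)\le n.$$

Take $\lambda=1/(80\beta)$. On the event $\{U\succeq I/40,\ \lambda_{\min}(X)<1/80\}$, the matrix in the exponent has an eigenvalue at least $\lambda/80-\lambda^2\beta/2=1/(12800\beta)$. This event therefore has probability at most $ne^{-1/(12800\beta)}$, which is at most $\delta/4$ for large $K$.

Outside the four events, $M^{-1/2}\tilde A^{\mathrm T}\tilde AM^{-1/2}\succeq X\succeq I/80$. ∎

We can now state the convergence theorem.

**Theorem 2.8.** Let $0<\delta<1$, $c\ge5\theta^2\log(8m/\delta)$ and $\mu=cd$. Assume one of the following.

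1. The matrix $A$ is arbitrary, $0<\varepsilon<1$, $c\ge16\theta^2/\varepsilon$ and $d\ge Kn^2/(\delta\varepsilon^2)$. In this case put $\alpha=(1-\varepsilon)/(1+\varepsilon)$.
2. The leverage scores satisfy $\ell\le1/(K\log(4n/\delta))$, and $d\ge K\max\{n\log(4n/\delta),1/\delta\}$. In this case put $\alpha=1/160$.

Then, with probability at least $1-\delta$, every column of $S$ has exactly one nonzero entry, equal to $\pm1$, and every step of Algorithm 1 obeys

$$\|x^{k+1}-\tilde x\|^2\le\left(1-\frac{\alpha}{\tau_k\,\kappa_\mu^2}\right)\|x^k-\tilde x\|^2\le\left(1-\frac\alpha{\kappa_\mu^2}\right)\|x^k-\tilde x\|^2,\tag{2.12}$$

simultaneously for all $b\in\mathbb R(A)$ and all $x^0$. Moreover,

$$\kappa_\mu^2\le\min\left\{\kappa^2,\ n+\frac{n\mu}{2\sigma_{\min}^2(A)}\right\}.\tag{2.13}$$

**Proof.** On the event of Lemma 2.6 or Lemma 2.7, respectively, we have $\mathbb N(\tilde A)=\mathbb N(A)$ and

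$$\frac{\sigma_{\min}^2(\tilde A)}{\|\tilde A\|_F^2}\ge\alpha\,\frac{\varphi(\sigma_{\min}^2(A))}{\operatorname{tr}M}=\frac\alpha{\kappa_\mu^2}.$$

This event does not depend on $b$ or $x^0$. Lemma 2.1 gives (2.12), and (2.3) with $q=0$ and $q=n$ gives (2.13). ∎

Splitting the rows removes both the leverage assumption and the dependence on the largest row norm. The price is a logarithmic factor in the number of nonzeros of the sketch.

**Corollary 2.9.** Let (1.1) be any consistent system, let $0<\delta<1$, and put $L=\lceil K\max\{\log(4n/\delta),1/(n\delta)\}\rceil$. Replace equation $i$ by

$$k_i=L\left\lceil m\|a_i\|^2/\|A\|_F^2\right\rceil$$

copies, each divided by $\sqrt{k_i}$; zero rows are dropped. Run Algorithm 1 on the resulting system with

$$d=nL,\qquad c=\frac{5\|A\|_F^2}{Lm}\log\frac{16Lm}\delta .$$

The sketch has at most $2Lm$ nonzeros. With probability at least $1-\delta$, every step reduces the squared error at least by the factor $1-1/(160T)$, where

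$$T=\min\left\{\kappa^2,\ n+\frac{5n^2}{2m}\,\kappa^2\log\frac{16Lm}\delta\right\}.$$

For fixed $\delta$, we thus have $d=O(n\log n)$, and the error is halved in $O(n+\kappa^2n^2\log m/m)$ iterations.

**Proof.** The new system has the same solutions and the same Gram matrix $G$. It has at most $2Lm$ rows, squared row norms at most $\|A\|_F^2/(Lm)$, and leverage scores at most $1/L$. Case 2 of Theorem 2.8 applies with $\mu=5(n/m)\|A\|_F^2\log(16Lm/\delta)$, and (2.13) gives $\kappa_\mu^2\le T$. ∎

**Remark 2.10.** Case 1 uses the same iteration, the same sketch sparsity and the same order of $d$ as Theorem 2.5 of [7]. It replaces $\kappa^2$ by $\kappa_\mu^2$, and $\kappa_\mu\to\kappa$ as $c\to\infty$. By (2.3), the contribution of any number of leading singular values is bounded in terms of $\mu$ instead of their actual size. If $\sigma_{\min}^2(A)\ge\mu$, then $\kappa_\mu^2\le3n/2$, and the bound no longer involves the condition number. For rows of comparable length, fixed $\varepsilon$ and $\delta$, and the smallest admissible $c$, this happens once $m$ exceeds a constant multiple of $d\kappa^2\log m$.

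The oblique gain in (1.2) is retained through $\tau_k$. It refers to the sketched matrix actually used, and we do not compare its values for the two sketches.

## 3. Examples and Lower Bounds

This section compares BCS-MWRKO with the earlier methods through proved iteration counts. The first result covers CS-MWRK, CS-MWRKO, their versions with any other oblivious sketch, and the unsketched methods ($S=I$).

**Theorem 3.1.** Let $A=\Gamma\operatorname{diag}(1,\dots,1,\sigma)$, where $\Gamma\in\mathbb R^{m\times n}$ has independent standard Gaussian entries and $0<\sigma\le1$. Let $S\in\mathbb R^{d\times m}$ be independent of $A$. For $0<\delta<1$, put $T=\log(2d^2/\delta)$ and assume $n\ge KT$. With probability at least $1-\delta$, MWRK and MWRKO applied to $SAx=Sb$ from $x^0=\tilde x+e_n$, where $e_n$ is the last coordinate vector, satisfy

$$\|x^k-\tilde x\|\ge\tfrac12\|x^0-\tilde x\|\qquad\text{for all }k\le\frac n{K\sigma^2T}.$$

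**Proof.** We use the following fact ([23], Theorem II.13). For a standard Gaussian matrix of size $n_1\times n_2$ with $n_1\ge n_2$, each of the inequalities

$$\sigma_1\le\sqrt{n_1}+\sqrt{n_2}+t,\qquad\sigma_{n_2}\ge\sqrt{n_1}-\sqrt{n_2}-t\tag{3.1}$$

fails with probability at most $e^{-t^2/2}$.

Condition on $S$. For each pair of its rows with nonzero span, repetition allowed, let the columns of $W$ be an orthonormal basis of that span. Then $W^{\mathrm T}A=[\Gamma',\ \sigma g]$, where $[\Gamma',\ g]$ is standard Gaussian with at most two rows.

Apply (3.1) with $t=\sqrt{2T}$ to $g$ and to $\Gamma'^{\mathrm T}$, and take a union bound over the at most $d^2$ pairs. With probability at least $1-\delta$, every vector $w$ in the span of two rows of $SA$ satisfies

$$|\langle w,e_n\rangle|\le\zeta\|w\|,\qquad\zeta=\frac{\sigma(3+t)}{\sqrt{n-1}-\sqrt2-t}.$$

For large $K$, we have $\zeta^2\le K\sigma^2T/(4n)$.

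Each step of either method lies in such a span. The identity (2.4), which also holds for MWRK, shows that the squared step lengths sum to at most 1. Hence $|\langle x^k-x^0,e_n\rangle|\le\zeta\sqrt k$. In the stated range of $k$, it follows that $\|x^k-\tilde x\|\ge1-\zeta\sqrt k\ge1/2$. ∎

**Example 3.2.** Fix $\delta$ and an integer $a\ge3$. In Theorem 3.1 take

$$m=n^a,\qquad\sigma^2=n^2\log^2n/m,\qquad n\to\infty.$$

By (3.1), with probability $1-o(1)$ all rows of $\Gamma$ have norm at most $2\sqrt n$, and $\sigma_n(\Gamma)\ge\sqrt m/2$. On this event,

$$\theta^2\le4n,\qquad\sigma_{\min}^2(A)\ge m\sigma^2/4,\qquad\ell\le16n/m,\qquad\kappa^2\le16n/\sigma^2 .$$

Case 2 of Theorem 2.8 applies with $c=20n\log(8m/\delta)$ and $d=O(n\log n)$. Then $\mu=O(n^2\log^2n)$, and (2.13) gives $\kappa_\mu^2=O(n)$. The numbers of iterations needed to halve the error from $x^0=\tilde x+e_n$ are as follows. Each bound holds with probability at least $1-\delta-o(1)$.

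| Method | Sketch rows | Iterations |
|---|---|---|
| MWRK or MWRKO without a sketch | — | $\Omega(n^{a-1}/\log^3n)$ |
| MWRK or MWRKO after any sketch independent of $A$, including CS-MWRKO | any $d\le m$ | $\Omega(n^{a-1}/\log^3n)$ |
| BCS-MWRKO, with one entry $\pm1$ per column | $O(n\log n)$ | $O(n)$ |

For $2\le d\le m$, the lower bound of Theorem 3.1 is also $\Omega(\kappa^2/\log d)$ here. A better analysis of the unmodified CS-MWRKO method therefore cannot give the rate of Theorem 2.8. Remark 2.6 of [7] observes that sketching costs iterations relative to MWRKO. In this example, sketching with balanced signs saves a polynomial factor instead.

Finally, the count $O(n)$ is optimal up to a logarithm, even among sketches that depend on $A$.

**Proposition 3.3.** Let $A$ have rank $n$, and let $S$ be any matrix with $d\ge2$ rows. There is an $x^0$ for which MWRKO applied to $SAx=Sb$ satisfies $\|x^k-\tilde x\|\ge\frac12\|x^0-\tilde x\|>0$ for all $k\le n/(K\log d)$.

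**Proof.** We may assume that $k_0=\lfloor n/(K\log d)\rfloor\ge1$. For $k\le k_0$, the vector $x^k-x^0$ lies in one of at most $d^{k_0}$ subspaces spanned by $k_0$ rows of $SA$.

Let $g\in\mathbb R^n$ be standard Gaussian. By (3.1) and a union bound, with positive probability $\|g\|\ge\sqrt n-3$ and the projections of $g$ onto all these subspaces have norm at most

$$\sqrt{k_0}+1+\sqrt{2\log(4d^{k_0})}.$$

For large $K$, this is at most $\|g\|/2$. Take $x^0=\tilde x+g$ for such a $g$. ∎

## 4. Conclusion

Drawing the signs of a count sketch by a self-balancing walk caps the large singular values of the matrix and preserves the small ones. For sketch sizes of the same order as in [7], this replaces $\kappa^2$ by $\kappa_\mu^2$ in the convergence theorem for CS-MWRKO. A sketch with $O(n\log n)$ rows suffices, up to a constant in the rate, when the leverage scores are small or the rows are first split. On the tall matrices of Example 3.2, the gain in iterations over every oblivious sketch is polynomial.

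The results concern consistent systems in exact arithmetic. The constants have not been optimized, and no numerical experiments are reported. We compare iteration counts of methods that work directly on sketched rows, and claim no running-time advantage over solvers that factorize the sketch [15] [16].
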